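# Offline Learnability Characterizes No-Regret Learning in Stackelberg Games with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who sees side information before committing would like to match the best mapping from contexts to strategies. Harris, Wu and Balcan showed that this is impossible when an adversary picks both the context and the follower, and possible when either one is stochastic. They asked where the boundary lies once contexts carry information about the follower. We answer this for every game with finitely many follower types and every adversary that draws each round's context and type from a known family of densities. Against a non-adaptive adversary, no-regret learning is possible if and only if the convex hull of the family is learnable from i.i.d. samples. This holds whether the leader observes the follower's type or only the follower's action.

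The equivalence is quantitative. Suppose the offline sample complexity is $D\cdot\mathrm{poly}(1/\epsilon)$, and fix the accuracy and the number of types. Then $\tilde O(D^2)$ online rounds suffice, and $\Omega(D^2)$ can be necessary. On a finite context space $Z$, $\tilde O(D)\cdot\mathrm{poly}(\log\log|Z|)$ rounds suffice even against an adaptive adversary, and the dependence on $\log\log|Z|$ cannot be removed.

## 1 Introduction

In a Stackelberg game, a leader commits to a mixed strategy and a follower best-responds. Harris, Wu and Balcan [1] introduced a repeated version with *side information*. In each round the leader sees a context, commits, and then faces a follower of one of $K$ types. Her benchmark is the best of *all* policies mapping contexts to strategies. Regret is linear if contexts and types are both adversarial, and sublinear if either sequence is i.i.d.

In both positive cases, the context says nothing about which follower has arrived. Yet predicting the follower is a main reason to gather side information. A park may know that sensor readings indicate the kind of poacher through one of many possible rules, while the rule and the distribution of readings both change from day to day. The first open problem of [1] is to determine which intermediate adversaries of this kind permit no-regret learning.

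We let the adversary choose each round's joint distribution of context and type from a known family $\mathcal U$. One would expect the answer to involve a sequential complexity measure, because online learning is usually much harder than learning from samples. Thresholds, which drive the lower bound of [1], are the standard example [5]. We show that for the benchmark of all policies, learnability from samples is already the right condition.

**Overview of our results.** Let $n(\epsilon)$ be the number of i.i.d. samples needed to learn an $\epsilon$-optimal policy for an unknown mixture of members of $\mathcal U$. Our main theorem (Theorem 4.4) says that no-regret learning against non-adaptive adversaries is possible exactly when $n(\epsilon)$ is finite for every $\epsilon$.

Theorem 4.5 treats adaptive adversaries on a finite context space. There the number of rounds is nearly linear in the offline complexity and polylogarithmic in the *bit length* of a context. Theorem 5.1 extends both results to bandit feedback. Theorem 3.1 gives the lower bounds in Table 1.

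| Adversary | Rounds that suffice (either feedback) | Rounds that can be necessary |
|---|---|---|
| Non-adaptive, any $Z$ | $\tilde O(D^2)$ | $\Omega(D^2)$ |
| Adaptive, finite $Z$ | $\tilde O(D)\cdot\mathrm{poly}(\log\log\lvert Z\rvert)$ | $\Omega(D)$, and $\Omega(\log\log\lvert Z\rvert)$ with $D=O(1)$ |
| Adaptive, infinite $Z$ | no bound exists | $\infty$ with $D=O(1)$ |

*Table 1: Rounds needed to reach average regret $\epsilon$ when $n(\epsilon)\le D\cdot\mathrm{poly}(1/\epsilon)$. Upper bounds hide $\mathrm{poly}(K,\log D,1/\epsilon)$. Lower bounds are for $K=2$ and constant $\epsilon$.*

The proofs rest on a structure theorem (Theorem 4.2). If good *decisions* can be learned on a convex family, then after discarding unneeded strategies, the whole payoff-relevant part of the *distribution* can be estimated in an $L_1$ sense. Our results are information-theoretic: the leaders come from the minimax theorem, and we do not optimize the powers of $1/\epsilon$.

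**Related work.** Online Stackelberg games with finitely many types originate in [2]. Balcan et al. [3] obtain $\tilde O(\sqrt T)$ bandit regret in the two relaxations of [1]. Closest in motivation are Balcan, Fragkia and Harris [4]. They assume the type is a fixed unknown function of the context and characterize full-feedback regret by a Littlestone-type dimension. In our model the relationship may be noisy and may change in every round. Section 4.3 compares the two models.

Constrained adversaries were introduced in [6] and include smoothed adversaries [7]. Blanchard and Kpotufe [8] and Blanchard, Shetty and Rakhlin [9] characterize learnability under constraints on the context distribution. Okoroafor, Kleinberg and Kim [10] give efficient algorithms under constraints on the labels. These works compete with a restricted hypothesis class, for which offline and online learnability differ in general.

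Convex hulls also govern adversarial decision making in [11] and adversarial noisy bandits in [12]. The upper bound of [11] pays for the logarithm of the number of policies, which here is infinite or linear in $|Z|$. Blanc and Valiant [13] relate adaptive and oblivious adversaries that corrupt a sample. We know of no earlier equivalence of the kind proved here.

We borrow the Bayesian view of minimax regret [14], entropy accounting [15], the telescoping of optimality conditions used in mechanism design [16], decoupling [17], and barycentric spanners [18]. Lemma B.1 is related in spirit to the generalized smoothness of [9]. Our bandit reduction combines experts that guess labels [19, 20] with spanner exploration as in [1, 2].

## 2 Setting and background

**Notation.** For $v\in\mathbb R^K$, $|v|$ is the $\ell_1$ norm. We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$. The context space $Z$ is a standard Borel space with a $\sigma$-finite measure $dz$, such as Lebesgue measure or counting measure on $\mathbb Q^d$. All maps and selections are measurable. For $w:Z\to\mathbb R^K$, set $|w|=\int|w(z)|\,dz$. Proofs are in the appendices.

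**Our setting.** In round $t$ the leader sees $z_t\in Z$ and commits to a mixed strategy $x_t$. A follower of type $f_t\in[K]$, where $K\ge2$, plays the best response $b_{f_t}(z_t,x_t)$. The leader earns $u(z_t,x_t,b_{f_t}(z_t,x_t))\in[0,1]$. She knows $u$ and the best-response maps. Under *full feedback* she then observes $f_t$. Under *bandit feedback* she observes only the follower's action.

Let $U_z\subseteq[0,1]^K$ be the closed convex hull of the vectors $(u(z,x,b_i(z,x)))_{i\in[K]}$. By randomizing, the leader can realize any point of $U_z$ to arbitrary precision. We therefore identify a *policy* with a map $\pi$ satisfying $\pi(z)\in U_z$.

A joint law of context and type is given by its density $\mu(z)\in\mathbb R^K_+$. Define
$$\langle\pi,\mu\rangle=\int\pi(z)\cdot\mu(z)\,dz,\qquad V(\mu)=\max_\pi\langle\pi,\mu\rangle .$$

**Definition 2.1 (Constrained adversary).** Let $\mathcal U$ be a nonempty set of such laws, known to the leader. In round $t$ the adversary picks $\mu_t\in\mathcal U$, and $\omega_t=(z_t,f_t)$ is drawn from $\mu_t$. A *non-adaptive* adversary fixes $\mu_1,\dots,\mu_T$ in advance. An *adaptive* adversary may use everything that happened before round $t$.

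**Definition 2.2 (Regret and horizon).** The regret is
$$R(T)=\mathbb E\Big[V\Big(\sum_{t\le T}\mu_t\Big)-\sum_{t\le T}u\big(z_t,x_t,b_{f_t}(z_t,x_t)\big)\Big].$$
The *horizon* $T^*(\epsilon)$ is the least $T$ at which the minimax regret is at most $\epsilon T$.

When the $\mu_t$ are point masses, this is the contextual Stackelberg regret of [1]. Since $V$ is subadditive, restarting gives minimax regret at most $\epsilon T+T^*(\epsilon)$ for every $T$. So no-regret learning is possible exactly when all horizons are finite.

**Definition 2.3 (Offline sample complexity).** Let $\mathcal C$ be the $L_1$-closed convex hull of $\mathcal U$. Then $n(\epsilon)$ is the least $n\ge1$ for which some learner, given $n$ i.i.d. draws from any $\mu\in\mathcal C$, outputs a policy $\hat\pi$ with $\mathbb E\langle\hat\pi,\mu\rangle\ge V(\mu)-\epsilon$.

Our quantitative statements assume, for some $D\ge2$ and a constant $p$, that
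$$n(\epsilon)\le D\epsilon^{-p}\quad\text{for all }\epsilon\in(0,1).\tag{P}$$
Constants and degrees of polynomials may depend on $p$. One direction of the equivalence is the usual online-to-batch conversion.

**Proposition 2.4.** *For either kind of adversary and either kind of feedback, $n(2\epsilon)\le T^*(\epsilon)$.*

## 3 On the limits of offline-to-online conversion

We first show what a converse must lose. We use the *guessing game* from the lower bound of [1]. There are two types, labeled $0$ and $1$, and the leader earns $1$ exactly when she guesses the type.

**Theorem 3.1.** *In the guessing game with full feedback, the following families exist.*

1. *For every $T$, a family with $n(\epsilon)=O(\sqrt T\,\epsilon^{-5})$ for which a non-adaptive adversary forces $R(t)\ge t/5$ for all $t\le T$.*
2. *For every $T$, a family with $n(\epsilon)=O(\epsilon^{-5})$ and $\log\log|Z|=O(T)$ for which an adaptive adversary forces $R(t)\ge t/5$ for all $t\le T$.*
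3. *A single family with $n(\epsilon)=O(\epsilon^{-5})$ for which, for every $T$, an adaptive adversary forces $R(T)\ge T/5$.*

In these families, some contexts are *hints* that hold shares of a secret. The secret determines the type at the other contexts. Independent draws from one distribution soon produce two complementary shares. An online adversary avoids this by changing the distribution after each hint.

## 4 From offline learning to no regret

In this section the leader has full feedback. Offline learnability does not mean that $\mu$ can be estimated. For example, if one strategy is best under every member of $\mathcal U$, the law of the contexts can be arbitrary. So we first isolate the part of $\mu$ that matters.

**Definition 4.1 (Restrictions and experiments).** A *restriction* $X$ assigns a nonempty compact convex set $X_z\subseteq U_z$ to each context. We write $\pi\in X$ if $\pi(z)\in X_z$ for all $z$, and define
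$$V_X(\mu)=\max_{\pi\in X}\langle\pi,\mu\rangle,\qquad \|w\|_X=\int\max_{u,u'\in X_z}(u-u')\cdot w(z)\,dz\ \le\ |w| .$$
An *$r$-experiment* $(\mu,\sigma)$ consists of a random $\mu\in\mathcal C$ and a signal $\sigma$. The signal includes $r$ points that, given $\mu$, are i.i.d. from $\mu$. The *residual* of the experiment is $d=\mu-\mathbb E[\mu\mid\sigma]$.

**Theorem 4.2 (Structure).** *Suppose $n(\cdot)$ is finite, and let $\epsilon\in(0,1)$. There are a restriction $X$ and an integer $n_\star$ such that:*

- *(a) $V(\mu)-V_X(\mu)\le\epsilon$ for every $\mu\in\mathcal C$;*
- *(b) the residual of every $n_\star$-experiment satisfies $\mathbb E\|d\|_X\le\epsilon$.*

*The integer $n_\star$ depends only on $K$, $\epsilon$ and an upper bound on $n(\cdot)$. Under (P), $n_\star\le D\cdot\mathrm{poly}(K,\log D,1/\epsilon)$.*

Fix $\epsilon$, $X$ and $n_\star$ as in the theorem, and write $\|\cdot\|$ for $\|\cdot\|_X$. Call $(\mu,\sigma)$ a *near $r$-experiment* if enlarging $\sigma$ can make it an $r$-experiment while changing the residual with probability at most $\epsilon/2$.

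**Lemma 4.3 (Sequential estimation).** *Let $\mathcal F_0\subseteq\mathcal F_1'\subseteq\mathcal F_1\subseteq\dots\subseteq\mathcal F_k'\subseteq\mathcal F_k$, and let $r\ge0$. Suppose that, conditionally on $\mathcal F_{i-1}$, the pair $(\nu_i,\mathcal F_i')$ is a near $r$-experiment. Set $e_i=\mathbb E[\nu_i\mid\mathcal F_i]-\mathbb E[\nu_i\mid\mathcal F_i']$. Then*
$$\mathbb E\Big\|\sum_{i\le k}e_i\Big\|\le\Gamma\Big(\epsilon k+\frac{n_\star}{r+1}\Big),$$
*where $\Gamma=2cK$ for an absolute constant $c\ge1$.*

The lemma uses the benchmark of all policies in an essential way. That benchmark makes $\|\cdot\|$ an integral over contexts. Scalar decoupling, applied at each context, then replaces a dependent sequence of distributions by an independent one. The average of the independent sequence is a single offline instance.

### 4.1 Non-adaptive adversaries

**Theorem 4.4.** *No-regret learning against non-adaptive adversaries is possible if and only if $n(\epsilon)<\infty$ for every $\epsilon>0$. Under (P),*
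$$T^*(\epsilon)\le D^2\cdot\mathrm{poly}(K,\log D,1/\epsilon).$$

A block of $B$ rounds contains roughly $\sqrt B$ i.i.d. samples from its average distribution. We decompose a Bayesian leader's cumulative prediction error over block lengths and apply Lemma 4.3 at each length.

### 4.2 Adaptive adversaries

**Theorem 4.5.** *Suppose $3\le|Z|<\infty$ and (P) holds. Against adaptive adversaries,*
$$T^*(\epsilon)\le D\cdot\mathrm{poly}(K,\log D,\log\log|Z|,1/\epsilon).$$

Here the leader may never see two samples from one distribution. The analysis places about $\log\log|Z|$ imaginary observers between her and the adversary, each better informed than the last. Suppose one observer predicts a round much better than the observer below it.

If the real sample is very informative to the lower observer, their information gap shrinks. Otherwise, extra samples reveal little about the adversary, so we give some to the lower observer at a small cost in information. Lemma 4.3 limits the total number of extra samples.

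### 4.3 Consequences

Suppose the adversary picks the type and a context distribution from a known set $\mathcal P$, without seeing the realized context. A singleton $\mathcal P$ gives stochastic contexts. The set of all point masses on a countable space gives the fully adversarial model.

**Corollary 4.6.** *Let $\mathcal U=\{P\otimes\delta_i:P\in\mathcal P,\ i\in[K]\}$. No-regret learning against non-adaptive adversaries is possible in every game if and only if $\mathcal P$ is totally bounded in total variation.*

Thus uniformly Lipschitz densities on a cube suffice. Uniformly bounded densities do not, although they suffice for competing with a VC class [7].

The equivalence can fail if the adversary *secretly* selects its constraint from a collection $\mathfrak M$. This is the situation in [4], and thresholds are a counterexample. However, it survives in two broad cases. They generalize the unknown context distribution and the unknown type distribution of [1], respectively.

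**Proposition 4.7.** *Suppose that either (i) within each $\mathcal U\in\mathfrak M$ all laws share one context marginal, or (ii) $\mathfrak M$ is totally bounded in the Hausdorff distance induced by total variation. Then no-regret learning against non-adaptive adversaries is possible if and only if the union of the convex hulls of the members of $\mathfrak M$ is learnable offline.*

## 5 Extension to bandit feedback

The offline learner sees follower types, which a leader with bandit feedback may never learn. Nevertheless, the characterization is unchanged.

**Theorem 5.1.** *Against non-adaptive adversaries, with a known or a secret constraint,*
$$T^*_{\mathrm{bandit}}(3\epsilon)\le O(K^2\epsilon^{-4}\log K)\cdot T^*_{\mathrm{full}}(\epsilon).$$
*Theorems 4.4 and 4.5, Corollary 4.6 and Proposition 4.7 all hold under bandit feedback.*

In particular, against non-adaptive adversaries, every structured game of [4] that admits no-regret learning with full feedback also admits it with bandit feedback.

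**Algorithm 1 (Learning without observing types).** The input is a $J$-round full-feedback leader $\mathcal A$, a block length $B$, and an exploration rate $\gamma$.

1. Split time into $J$ blocks of length $B$. After block $j$, select a uniformly random round $t_j$ in it.
2. Keep one expert for each $e\in[K]^J$. In block $j$ it follows the policy that $\mathcal A$ outputs on the history $(z_{t_i},e_i)_{i<j}$.
3. In each round, with probability $\gamma$, play a uniformly random element of a barycentric spanner of $U_{z_t}$. Otherwise follow Hedge over the experts, run on the estimates defined in Appendix C.

## 6 Conclusion

When the leader competes with all policies and knows the adversary's constraint, no-regret learning against non-adaptive adversaries is equivalent to offline learning of the convex hull. Bandit feedback does not change this. Adaptivity changes it only through a doubly logarithmic dependence on the number of contexts. Two questions remain.

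1. **Sharp rates in $\epsilon$.** Our bounds are nearly tight in $D$, but they give regret $T^{1-\alpha}$ for a small $\alpha=\alpha(p)>0$. They do not recover the $\sqrt T$ rates known in special cases.
2. **Computation.** Which oracles for $\mathcal U$ allow an efficient leader?

## A Appendix for Sections 2 and 3: Lower bounds

**Proof of Proposition 2.4.** Let $\mu$ be a finite mixture of members of $\mathcal U$. Draw $\mu_1,\dots,\mu_T$ independently from its mixing weights. The data are then i.i.d. from $\mu$, and $\mathbb EV(\sum_t\mu_t)\ge TV(\mu)$ by convexity. So the average policy of a leader with regret at most $2\epsilon T$ is $2\epsilon$-optimal in expectation. Continuity in $\mu$ extends this to $\mathcal C$. ∎

**Proof of Theorem 3.1.** Call the elements of $\{0,1\}^T$ *leaves*. A secret $\theta$ assigns a vector $\theta_\ell\in\mathbb F_2^{T+2}$ to each leaf $\ell$. There are two kinds of context:

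- a *puzzle* is a binary vector $y$ of the same shape as $\theta$;
- a *hint* is a set $A$ of leaves together with the values of a secret outside $A$.

Then $\log\log|Z|=O(T)$.

Given $\theta$ and disjoint sets $A_0,A_1$, define a law as follows. With probability $1/2$, output a uniform puzzle $y$ with type $y\cdot\theta\bmod2$. Otherwise flip a fair bit $b$ and output the hint of $\theta$ for $A_b$, with type $0$. We use two families, each ranging over all $\theta$:

- in the *cube family*, $A_b=\{\ell:\ell_i=b\}$ for some $i\in[T]$;
- in the *tree family*, $A_b$ is the set of leaves with prefix $vb$, for some string $v$ of length less than $T$.

*Regret.* Choose $\theta$ uniformly. The cube adversary uses $i=t$ in round $t$. The tree adversary starts with $v$ empty and replaces $v$ by $vb$ after each hint.

In both cases, the sets of all hints contain a common leaf $\ell$, determined by coin flips that are independent of $\theta$ and the puzzle vectors. Condition on these flips and on $\theta$ outside $\ell$. The past then reveals at most $T-1$ linear functions of the uniform vector $\theta_\ell$. With probability at least $7/8$, the $\ell$-part of a new puzzle lies outside their span, and then its type is a fair bit. The leader therefore loses at least $7/32>1/5$ per round, while the best policy loses nothing.

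*Decoding.* Two hints for one secret with disjoint sets determine that secret. We claim that $h$ i.i.d. hints from any mixture with a fixed secret contain such a pair with probability at least $1/4$.

For the tree family take $h=4$. If no pair is disjoint, all four strings are prefixes of one of them. A random hint's string is a prefix of a given string with probability at most $1/2$. So this event has probability at most $4\cdot2^{-3}$.

For the cube family take $h=\lceil2\sqrt T\rceil+1$. By the birthday bound, some coordinate repeats with probability at least $1-e^{-2}$. The first repeated pair has opposite bits with probability $1/2$.

*Offline learning.* Let a mixture give total weight $p_\theta$ to secret $\theta$. On puzzles,
$$g(y):=\mathbb E[(-1)^f\mid y]=\sum_\theta p_\theta(-1)^{y\cdot\theta}.$$
Draw $O(h\epsilon^{-2}\log(2/\epsilon))$ samples, and decode every consistent pair of hints with disjoint sets. With probability at least $1-\epsilon$, the resulting list contains every $\theta$ with $p_\theta\ge\epsilon^2$.

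Use $O(\epsilon^{-4}\log(h/\epsilon))$ further samples to estimate all listed Fourier coefficients of $g$ to within $\epsilon^2$, again with probability at least $1-\epsilon$. Keep the estimates that are at least $2\epsilon^2$, and set all other coefficients to zero. Each coefficient then has error at most $\min(p_\theta,3\epsilon^2)$.

By Parseval's identity, the resulting $\hat g$ satisfies $\mathbb E(\hat g-g)^2\le3\epsilon^2$. Guess by the sign of $\hat g$ on puzzles, and guess $0$ on hints. This policy is $O(\epsilon)$-optimal, so $n(\epsilon)=O(h\epsilon^{-5})$. Parts 1 and 2 follow.

For part 3, let puzzles be uniform on $\{0,1\}^{\mathbb N}$. Give each $T$ its own block of coordinates and its own hints, and take the union of the tree families. Only the zero secret is shared between different $T$. The same learner works if it always lists that secret. ∎

## B Appendix for Section 4: From offline learning to no regret

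We use three published facts.

- **Minimax [21].** For a convex set of continuous affine functions $F$ on a compact convex domain, $\min_x\sup_FF(x)=\sup_F\min_xF(x)$.
- **Spanners [18].** Every compact set in $\mathbb R^K$ contains at most $K$ points of which all its elements are linear combinations with coefficients in $[-1,1]$.
- **Decoupling [17].** Let $\xi_1,\dots,\xi_k$ be integrable real variables adapted to $(\mathcal F_i)$. Given $\mathcal F_k$, draw each $\xi_i^*$ independently from the conditional law of $\xi_i$ given $\mathcal F_{i-1}$. Then $\mathbb E|\sum_i\xi_i|\le c\,\mathbb E|\sum_i\xi_i^*|$ for an absolute constant $c$.

Let $\mathrm{opt}(\nu)$ be the policy that maximizes $u\cdot\nu(z)$ at every $z$, with lexicographic tie-breaking. Let $\mathrm{gap}_z(v,u)=\max_{u'\in U_z}(u'-u)\cdot v$. The *cone* is the set of nonnegative multiples of elements of $\mathcal C$.

Call $g:\mathbb R^K\to[0,\infty)$ *admissible* if it is positively homogeneous and $|g(v)-g(v')|\le|v-v'|$. Each $\mathrm{gap}_z(\cdot,u)$ with $u\in U_z$ is admissible.

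### B.1 Three lemmas

The first lemma shows that contexts where a random law is far above its mean need no learning.

**Lemma B.1.** *Let $\delta\in(0,1)$ and $s\ge1$. Set $R=\lceil4n(\delta/4s)/\delta\rceil$ and $C=C(\delta,s)=4Rs/\delta$. Let $\mu\in\mathcal C$ be random with mean $m$. Let $N$ be a fixed element of the cone with $|N|+1\le s$, and let $\pi=\mathrm{opt}(N+m)$. Then*
$$\int\mathbb E\big[\mathrm{gap}_z(\mu(z),\pi(z));\ |\mu(z)|>C|m(z)|\big]\,dz\le\delta .$$

*Proof.* Let $\nu=N+\frac1R\sum_{i\le R}\mu_i$, where the $\mu_i$ are independent copies of $\mu$. Run the offline learner on $n=n(\delta/4s)$ samples from $\nu/|\nu|$. Its output satisfies $\mathbb EV(\nu)\le\mathbb E\langle\hat\pi,\nu\rangle+\delta/4$.

Generate each sample by first choosing a component of the mixture. At most $n$ copies are chosen. Given these choices, the other copies are independent of $\hat\pi$. Hence
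$$\mathbb E\langle\hat\pi,\nu\rangle\le V(N+m)+n/R\le\mathbb E\langle\pi,\nu\rangle+\delta/4 .$$
With $g_z=\mathrm{gap}_z(\cdot,\pi(z))$, we get $\int\mathbb Eg_z(\nu(z))\,dz\le\delta/2$.

Fix $z$, and call copy $i$ *large* if $|\mu_i(z)|>C|m(z)|$. This has probability at most $1/C$. Let $E_i$ be the event that $i$ is the only large copy. These events are disjoint, so
$$g_z(\nu(z))\ge\sum_i\mathbf 1_{E_i}\Big(\tfrac1Rg_z(\mu_i(z))-\big|\nu(z)-\tfrac1R\mu_i(z)\big|\Big).$$
Let $G$ be the integral in the statement. Taking expectations, using independence, and integrating gives $\delta/2\ge(1-R/C)G-Rs/C$. Since $Rs/C=\delta/4$ and $R/C\le1/4$, we conclude $G\le\delta$. ∎

The second lemma reduces moderately large values to bounded ones at logarithmic cost. The *$\Lambda$-average* of a random vector is the average of $2^l$ independent copies, where $l$ is uniform on $\{0,\dots,\Lambda-1\}$.

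**Lemma B.2.** *Let $\mathbb E|Y|\le a$, let $\tilde Y$ be the $\Lambda$-average of $Y$, let $g$ be admissible, and let $A\ge2$. Then*
$$\mathbb E\big[g(Y);\,|Y|\le2^\Lambda Aa\big]\le2\Lambda\,\mathbb E\big[g(\tilde Y);\,|\tilde Y|\le3Aa\big]+2a/A .$$

*Proof.* The value $l=0$ accounts for the range $|Y|\le2Aa$. For $R=2^l>1$, consider the band $\mathcal B=\{y:ARa<|y|\le2ARa\}$.

Let $E_i$ be the event that $Y_i\in\mathcal B$ and $\sum_{j\ne i}|Y_j|\le ARa$. These events are disjoint. The second condition is independent of $Y_i$ and has probability at least $1/2$.

On $E_i$, the average $\bar Y$ satisfies $|\bar Y|\le3Aa$ and $R\,g(\bar Y)\ge g(Y_i)-\sum_{j\ne i}|Y_j|$. Therefore
$$\mathbb E[g(\bar Y);|\bar Y|\le3Aa]\ge\tfrac12\mathbb E[g(Y);Y\in\mathcal B]-Ra\Pr(Y\in\mathcal B).$$
The subtracted term is at most $\mathbb E[|Y|;Y\in\mathcal B]/A$. Sum over the disjoint bands. ∎

The third lemma turns good decisions into accurate estimates.

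**Lemma B.3.** *Let $\kappa\in(0,1)$, and consider an $n(\kappa)$-experiment with posterior mean $M$ and residual $d$. Let $N,W$ be fixed elements of the cone with $|N|+|W|+1\le s$. Set $v=\mathrm{opt}(N+M+W)-\mathrm{opt}(N+M)$. Then*
$$\mathbb E\int|d(z)\cdot v(z)|\,dz\le6s\sqrt\kappa .$$

*Proof.* Let $Q=\lceil\kappa^{-1/2}\rceil$. For $0\le r\le Q$, define
$$\nu_r=N+\mu+\tfrac rQW,\qquad\pi_r=\mathrm{opt}\big(N+M+\tfrac rQW\big),\qquad G_r(z)=\mathrm{gap}_z(\nu_r(z),\pi_r(z)).$$
From the signal one can simulate $n(\kappa)$ samples of $\nu_r/|\nu_r|$. The policy $\pi_r$ is Bayes-optimal given the signal, so it does at least as well as the offline learner. Thus $\mathbb E\int G_r\le s\kappa$.

At each $z$, the optimality of $\pi_{r+1}$ gives
$$G_r\ge(\pi_{r+1}-\pi_r)\cdot\nu_r\ge(\pi_{r+1}-\pi_r)\cdot(d-W/Q).$$
Summing over $r<Q$ yields
$$d(z)\cdot v(z)\le\sum_{r<Q}G_r(z)+|W(z)|/Q .$$
The right side is nonnegative. The left side has mean zero, because $v$ is a function of the signal. So the expected absolute value of the left side is at most twice the mean of the right side. Integrating gives $2(Qs\kappa+s/Q)\le6s\sqrt\kappa$. ∎

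### B.2 Proof of Theorem 4.2

Define, in order,
$$\epsilon_0=\frac\epsilon9,\quad\eta=\frac{\epsilon_0}{2K},\quad C_1=C(\epsilon_0,2),\quad\Lambda_1=\lceil\log_2C_1\rceil,\quad S=\frac{\Lambda_1}{\epsilon_0},\quad\delta=\frac{\epsilon_0^2\eta}{96\Lambda_1},$$
$$C_2=C(\delta,S+2),\quad\Lambda_2=\lceil\log_2C_2\rceil,\quad k=\Big\lceil\frac{144K\Lambda_2^2}{\delta^4}\Big\rceil,\quad\kappa=\Big(\frac{\delta}{6k(S+2)\Lambda_2}\Big)^2,$$
and set $n_\star=n(\kappa)$. Any upper bound on $n(\cdot)$ may be used in its place throughout. Under (P), both $\Lambda_i$ are $O(\log(DK/\epsilon))$, which gives the stated bound on $n_\star$.

We first construct a restriction for one fixed $n_\star$-experiment $(\mu,\sigma)$ with residual $d$. Write
$$m=\mathbb E\mu,\qquad a(z)=|m(z)|,\qquad\rho_z(v)=\mathbb E|d(z)\cdot v| .$$
Then $\int a=1$ and $\mathbb E|d(z)|\le2a(z)$.

Form the $\Lambda_2$-average of this experiment, revealing $l$ and the signals of all copies. Taking each sample point from a uniformly chosen copy shows that it is again an $n_\star$-experiment. Its residual $\tilde d$ is the $\Lambda_2$-average of $d$.

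Draw $k$ independent copies of the averaged experiment, with posterior means $\tilde M_i$ and residuals $\tilde d_i$. For $W\in\mathcal C$, set
$$P=m+\frac1k\sum_i\tilde M_i,\qquad\pi^0=\mathrm{opt}(P),\qquad\pi^W=\mathrm{opt}(P+SW),\qquad v^W=\pi^W-\pi^0 .$$

**Step 1: the residual barely distinguishes $\pi^W$ from $\pi^0$.** We show that for every fixed $W\in\mathcal C$,
$$\mathbb E\int\rho_z(v^W(z))\,dz\le16\delta.\tag{1}$$

Condition on all copies except the $i$-th, and scale by $k$. Lemma B.3 with $s=k(S+2)$ gives $\mathbb E\int|\tilde d_i\cdot v^W|\le\delta/\Lambda_2$.

Let $\tilde\rho_z(v)=\mathbb E[\,|\tilde d(z)\cdot v|;\ |\tilde d(z)|\le6a(z)/\delta\,]$. Let $d_i'$ equal $\tilde d_i(z)$ when $|\tilde d_i(z)|\le6a(z)/\delta$, and zero otherwise. Symmetrization and contraction, with independent signs $\xi_i$, give
$$\mathbb E\sup_{v\in[-1,1]^K}\Big[\tilde\rho_z(v)-\frac1k\sum_i|\tilde d_i(z)\cdot v|\Big]\le\frac2k\,\mathbb E\Big|\sum_i\xi_id_i'\Big|\le\frac{12a(z)}\delta\sqrt{\frac Kk}\le\frac{a(z)\delta}{\Lambda_2}.$$
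Hence $\mathbb E\int\tilde\rho_z(v^W(z))\,dz\le2\delta/\Lambda_2$.

Now fix $z$ and $v\in[-1,1]^K$, and suppress $z$. Lemma B.2, with $A=1/\delta$ and $2a$ in place of $a$, gives
$$\mathbb E\big[|d\cdot v|;\ |d|\le C_2a/\delta\big]\le2\Lambda_2\tilde\rho(v)+4a\delta .$$
This range contributes at most $8\delta$ to (1).

For the remaining range, let $\mu^\sharp=\mu\,\mathbf 1\{|\mu|>C_2a\}$. The residual $d$ differs from $\mu^\sharp-\mathbb E[\mu^\sharp\mid\sigma]$ by at most $2C_2a$ in norm. Also $\Pr(|d|>C_2a/\delta)\le2\delta/C_2$. So
$$\mathbb E\big[|d\cdot v|;\ |d|>C_2a/\delta\big]\le2\,\mathbb E|\mu^\sharp\cdot v|+4a\delta .$$
For $v=v^W$ we have $|\mu^\sharp\cdot v|\le\mathrm{gap}(\mu^\sharp,\pi^W)+\mathrm{gap}(\mu^\sharp,\pi^0)$. Given $P$, Lemma B.1 with $s=S+2$ bounds the integrated expectation of each gap by $\delta$. This range also contributes at most $8\delta$, which proves (1).

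**Step 2: a restriction for this experiment.** Define the random restriction
$$X_z=\{u\in U_z:\ \rho_z(u-\pi^0(z))\le\eta\,a(z)\}.$$
Each $X_z$ is compact and convex and contains $\pi^0(z)$. Below, $(\mu,d)$ is drawn independently of $X$.

Let $(b_{z,j})_j$ be a spanner of $X_z-\pi^0(z)$. Given $X$,
$$\mathbb E\|d\|_X\le2\int\sum_j\rho_z(b_{z,j})\,dz\le2K\eta=\epsilon_0 .$$

The function $g_z(v)=\max_{u\in U_z}u\cdot v-\max_{u\in X_z}u\cdot v$ is admissible, and $V(\mu)-V_X(\mu)=\int g_z(\mu(z))\,dz$. Fix $W\in\mathcal C$ and consider two cases.

- If $\pi^W(z)\in X_z$, then $g_z(W(z))\le\mathrm{gap}_z(W(z),\pi^W(z))\le|P(z)|/S$.
- Otherwise, $a(z)<\rho_z(v^W(z))/\eta$.

Using $g_z(v)\le|v|$ and (1), we get
$$\mathbb E\int g_z(W(z))\,\mathbf 1\{|W(z)|\le3a(z)/\epsilon_0\}\,dz\le\frac2S+\frac{48\delta}{\epsilon_0\eta}=\frac{5\epsilon_0}{2\Lambda_1}.$$

Let $W$ be an independent $\Lambda_1$-average of $\mu$, and apply Lemma B.2 with $A=1/\epsilon_0$. The range $|\mu(z)|\le C_1a(z)$ contributes at most $7\epsilon_0$ to $\mathbb E[V(\mu)-V_X(\mu)]$. Since $g_z\le\mathrm{gap}_z(\cdot,\pi^0(z))$, Lemma B.1 bounds the rest by $\epsilon_0$. So some realization of $X$ satisfies
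$$F(X):=\mathbb E[V(\mu)-V_X(\mu)]+\mathbb E\|d\|_X\le9\epsilon_0=\epsilon .$$

**Step 3: one restriction for all experiments.** Encode $X$ by its support functions $h(z,v)=\max_{u\in X_z}u\cdot v$ for $v\in\mathbb Q^K$. The families that arise are exactly those that are, almost everywhere, sublinear over $\mathbb Q$ and at most the support function of $U_z$. These constraints are linear and weak-* closed, and they imply $|h(z,v)|\le|v|$. So restrictions form a compact convex subset of $\prod_vL_\infty$.

Up to a constant, $F$ is a linear combination of terms $\mathbb E\int h(z,w(z))\,dz$ with $w\in\{\mu,d,-d\}$. Each term is affine in $h$. It is continuous when $w$ takes finitely many rational values, and hence in general by uniform approximation.

A finite mixture of experiments, with the index revealed, is an experiment whose $F$ is the corresponding mixture. The minimax theorem therefore gives a single $X$ with $F(X)\le\epsilon$ for every $n_\star$-experiment. This proves (b). Taking $\mu$ deterministic proves (a). ∎

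### B.3 Proof of Lemma 4.3

First consider $k$ *independent* $r$-experiments $(\nu_i,\sigma_i)$ with residuals $d_i$. Draw $n_\star$ indices uniformly from $[k]$. Let $H$ be the set of indices drawn more than $r$ times, so that $|H|\le n_\star/(r+1)$.

Reveal the indices and all the $\sigma_i$. For $i\in H$, also reveal $\nu_i$ and enough further samples. This is an $n_\star$-experiment for $\frac1k\sum_i\nu_i$, and its residual is $\frac1k\sum_{i\notin H}d_i$. Since $\|d_i\|\le2$, Theorem 4.2(b) gives $\mathbb E\|\sum_id_i\|\le\epsilon k+2n_\star/(r+1)$.

For independent near experiments, enlarging the signals costs at most another $\epsilon k$. So in that case
$$\mathbb E\Big\|\sum_id_i\Big\|\le2\Big(\epsilon k+\frac{n_\star}{r+1}\Big).\tag{2}$$

In general, let $d_i=\nu_i-\mathbb E[\nu_i\mid\mathcal F_i']$, so that $e_i=\mathbb E[d_i\mid\mathcal F_i]$. Given $\mathcal F_k$, draw each pair $(d_i^*,e_i^*)$ independently from the law of $(d_i,e_i)$ given $\mathcal F_{i-1}$.

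Let $(b_{z,j})_j$ be a spanner of $X_z-X_z$. For every $w$,
$$\|w\|\le\int\sum_j|w(z)\cdot b_{z,j}|\,dz\le K\|w\| .$$
Apply scalar decoupling for each $(z,j)$, and then Jensen's inequality:
$$\mathbb E\Big\|\sum_ie_i\Big\|\le cK\,\mathbb E\Big\|\sum_ie_i^*\Big\|\le cK\,\mathbb E\Big\|\sum_id_i^*\Big\| .$$
Given $\mathcal F_k$, the $d_i^*$ are distributed as the residuals of independent near $r$-experiments. So (2) finishes the proof. ∎

### B.4 Reduction to a Bayesian leader

Consider leaders whose policy in round $t$ is a function of $\omega_{<t}$. They form a weak-* compact convex subset of a product of $L_\infty$ spaces.

An adversary can simulate the strategies that such a leader plays. So it suffices to consider mixtures of deterministic rules that choose $\mu_t$ from $\omega_{<t}$. In the non-adaptive case these rules are fixed sequences. Against each rule, the regret is affine and continuous in the leader.

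By the minimax theorem, it suffices to treat a known, finitely supported prior over rules. Let $\theta$ be the random rule and $m_t=\mathbb E[\mu_t\mid\omega_{<t}]$. The leader plays $\mathrm{opt}(m_t)$ and earns $\mathbb EV(m_t)$.

Let $\pi^*\in X$ attain $V_X(\sum_t\mu_t)$. Theorem 4.2(a) and $V(m_t)\ge\langle\pi^*,m_t\rangle$ give
$$R(T)\le\epsilon T+\sum_t\mathbb E\langle\pi^*,\mu_t-m_t\rangle.\tag{3}$$
Subtracting a fixed policy in $X$ from $\pi^*$ also shows that, for random $w$,
$$\mathbb Ew=0\quad\Longrightarrow\quad\mathbb E\langle\pi^*,w\rangle\le\mathbb E\|w\|.\tag{4}$$

### B.5 Proof of Theorem 4.4

Necessity is Proposition 2.4. For sufficiency, take block lengths $1=B_0,B_1,\dots,B_q=T$, each dividing the next. Define
$$\Sigma_l=\sum_I\mathbb E\Big[\sum_{t\in I}\mu_t\ \Big|\ \omega_{\le\max I}\Big],$$
where $I$ ranges over the consecutive blocks of length $B_l$. Also set $\Sigma_{-1}=\sum_tm_t$, $\Sigma_{q+1}=\sum_t\mu_t$ and $B_{q+1}=T$.

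Lemma 4.3 with $r=0$ gives $\mathbb E\|\Sigma_0-\Sigma_{-1}\|\le\Gamma(\epsilon T+n_\star)$.

Next, a block of length $B$ gives a near $r$-experiment for its average law, with $r=\lfloor\sqrt{\epsilon B}\rfloor$. To see this, choose $r$ of its rounds independently and uniformly. Use their data, and substitute a fresh draw whenever a round is repeated. The adversary is non-adaptive, so given $\theta$ and all earlier blocks, these points are i.i.d. from the average law. A repetition has probability at most $\epsilon/2$, and otherwise the posterior is unchanged.

Fix $0\le l\le q$. Each *parent* block of length $B_{l+1}$ consists of $B_{l+1}/B_l$ children. Fix one child position, and let $\nu_i$ be the average law of that child in the $i$-th parent. Let $\mathcal F_i'$ be generated by the data up to the end of the child, and $\mathcal F_i$ by the data up to the end of the parent. When $l=q$, also put $\theta$ in $\mathcal F_1$.

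Apply Lemma 4.3 with $k=T/B_{l+1}$, multiply by $B_l$, and sum over positions:
$$\mathbb E\|\Sigma_{l+1}-\Sigma_l\|\le\Gamma\Big(\epsilon T+\frac{n_\star B_{l+1}}{\sqrt{\epsilon B_l}}\Big).$$
By (3), (4) and telescoping,
$$R(T)\le\epsilon T+\Gamma\Big((q+2)\epsilon T+n_\star+\frac{n_\star}{\sqrt\epsilon}\sum_{l=0}^q\frac{B_{l+1}}{\sqrt{B_l}}\Big).\tag{5}$$

Take $q=2$ and $B_1=\sqrt T$, with $T$ a large square. Then $R(T)/T=O(K\epsilon)+o(1)$. Since $\epsilon$ is arbitrary, every horizon is finite.

Under (P), take $B_l=2^l$, and let $T$ be the least power of two above $n_\star^2/\epsilon^3$. The sum in (5) is $O(\sqrt T)$, so
$$R(T)/T=O\big(K\epsilon\log(DK/\epsilon)\big).$$
To reach a target accuracy $\epsilon'$, choose $1/\epsilon=\mathrm{poly}(K,\log D,1/\epsilon')$. ∎

### B.6 Proof of Theorem 4.5

Set
$$\Lambda=\lceil\log_2(n_\star+1)\rceil,\qquad\beta=\epsilon+2\Gamma\Lambda\epsilon,\qquad\tau_\ell=2^\ell\beta^2 .$$
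Let $L\ge2$ be the least integer with $\tau_L>\ln(K|Z|)$.

**The observers.** We construct $\sigma$-fields $\mathcal G^0\subseteq\dots\subseteq\mathcal G^L$ that grow over time and exist only in the analysis. Initially $\mathcal G^L$ contains $\theta$ and the others are trivial. At the end of round $t$, every level receives $\omega_t$. Level $0$ receives nothing else.

At the start of round $t$, define
$$\mu^\ell=\mathbb E[\mu_t\mid\mathcal G^\ell],\qquad a_\ell=\mathbb E\langle\pi^*,\mu^\ell-\mu^{\ell-1}\rangle,\qquad I_\ell=\mathbb E\,\mathrm{KL}(\mu^\ell\,\|\,\mu^{\ell-1}).$$
The extra samples introduced below use fresh randomness and do not affect the game. Hence $\mu^\ell\in\mathcal C$ is the conditional law of $\omega_t$ given $\mathcal G^\ell$. Writing $\mathsf H$ for Shannon entropy,
$$I_\ell=\mathsf H(\omega_t\mid\mathcal G^{\ell-1})-\mathsf H(\omega_t\mid\mathcal G^\ell).$$

The $t$-th summand in (3) equals $\sum_{\ell=1}^La_\ell$. Call the round *good* if every $a_\ell\le\beta$. Otherwise choose one $\ell$ with $a_\ell>\beta$. Call the round *revealing at level $\ell$* if $I_\ell\ge\tau_\ell$, and *cheap at level $\ell$* if not. These labels depend only on expectations, so they are deterministic.

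Pinsker's inequality gives $I_\ell\ge2a_\ell^2$, so no round is cheap at level $1$. Since $I_L\le\ln(K|Z|)$, no round is revealing at level $L$.

In a round that is cheap at level $\ell$, draw extra samples $Y_1,Y_2,\dots$ i.i.d. from $\mu^\ell$. Let
$$M_j=\mathbb E[\mu^\ell\mid\mathcal G^{\ell-1},Y_1,\dots,Y_{2^j-1}].$$
Then $M_0=\mu^{\ell-1}$. By Theorem 4.2(b) and (4), $\mathbb E\langle\pi^*,\mu^\ell-M_\Lambda\rangle\le\epsilon$. So some $0\le j<\Lambda$ satisfies
$$\mathbb E\langle\pi^*,M_{j+1}-M_j\rangle\ge2\Gamma\epsilon.\tag{6}$$
Choose such a $j$, and say that the round has *class* $(\ell,j)$. Give the first $2^{j+1}-1$ extra samples to levels $\ell-1$ and above, and discard the rest.

**Cheap rounds are few.** Suppose $k$ rounds have class $(\ell,j)$. In the $i$-th of them, take $\nu_i=\mu^\ell$, and let $\mathcal F_i'$ and $\mathcal F_i$ be the $\sigma$-fields defining $M_j$ and $M_{j+1}$. These are nested, because level $\ell-1$ keeps its samples. Lemma 4.3 applies with $r=2^j-1$. Together with (4) and (6), it gives
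$$2\Gamma\epsilon k\le\Gamma(\epsilon k+n_\star2^{-j}),\qquad\text{so}\qquad k\le n_\star2^{-j}/\epsilon .$$
Sum over $j$. The cheap rounds at one level hand out at most $G:=2\Lambda n_\star/\epsilon$ samples in total. In particular, there are at most $G$ such rounds.

**Revealing rounds are few.** For $1\le\ell<L$, consider the potential
$$\Phi_\ell=\mathsf H(\theta\mid\mathcal G^{\ell-1})-\mathsf H(\theta\mid\mathcal G^\ell).$$
It is nonnegative and starts at zero.

Suppose a cheap round at level $\ell$ hands out $r$ samples. Levels $\ell$ and above learn nothing about $\theta$, because they already know the law of the samples. Level $\ell-1$ learns
$$I(\theta;Y_{1:r}\mid\mathcal G^{\ell-1})\le\mathsf H(Y_{1:r}\mid\mathcal G^{\ell-1})-r\,\mathsf H(Y_1\mid\mathcal G^\ell)\le rI_\ell\le r\tau_\ell .$$
So the only potential that can rise is $\Phi_{\ell-1}$, and it rises by at most $r\tau_\ell$.

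Now consider revealing $\omega_t$. The entropy $\mathsf H(\omega_t\mid\mathcal G^\ell,\theta)$ is the same for every $\ell$. So the revelation lowers each $\Phi_\ell$ by $\mathsf H(\omega_t\mid\mathcal G^{\ell-1})-\mathsf H(\omega_t\mid\mathcal G^\ell)\ge0$. In a round that is revealing at level $\ell$, this drop is $I_\ell\ge\tau_\ell$.

The total rise of $\Phi_\ell$ is at most $G\tau_{\ell+1}=2G\tau_\ell$. Hence at most $2G$ rounds are revealing at level $\ell$.

**Conclusion.** A good round contributes at most $L\beta$ to the sum in (3), and any round contributes at most $1$. Therefore
$$R(T)\le\epsilon T+L\beta T+3LG .$$
For $T=\lceil n_\star/\epsilon^2\rceil$, this is $O(K\Lambda L\epsilon T)$. Under (P),
$$\Lambda=O(\log(DK/\epsilon)),\qquad L=O(\log(K/\epsilon)+\log\log|Z|).$$
To reach a target accuracy $\epsilon'$, choose $1/\epsilon=\mathrm{poly}(K,\log D,\log\log|Z|,1/\epsilon')$. ∎

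### B.7 Proofs for Section 4.3

**Proof of Corollary 4.6.** If $\mathcal P$ is totally bounded, so is $\mathcal C$. Take a finite net of $\mathcal C$ and an optimal policy for each net point. Choosing the empirically best of these policies is an offline learner, so Theorem 4.4 applies.

Conversely, suppose the guessing game is learnable. (Any further types may be ignored.) Suppose also that $P_1,P_2,\dots\in\mathcal P$ have pairwise $L_1$ distances above some $\Delta>0$. Apply Theorem 4.2 with $\epsilon=\Delta/20$.

Each $X_z$ is a subsegment of the segment from $(1,0)$ to $(0,1)$. Let $w(z)$ be its relative length. For $Q\in\mathrm{conv}\,\mathcal P$, part (a) applied to $Q\otimes\delta_0$ and $Q\otimes\delta_1$ gives $\int(1-w)Q\le2\epsilon$. Hence, for $Q,Q'\in\mathrm{conv}\,\mathcal P$,
$$|Q-Q'|\le\|(Q-Q')\otimes\delta_0\|+4\epsilon .$$
Let $i$ be uniform on $[k]$. By part (b), $n_\star$ samples estimate $P_i$ with expected $L_1$ error at most $5\epsilon=\Delta/4$. So they identify $i$ with probability at least $1/2$.

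Now apply Lemma B.1 to $P_i\otimes\delta_f$, where $f$ is a fair bit, with $N=0$ and $C=C(\delta,1)$. Given $i$, every policy has expected gap $P_i(z)/2$ at $z$. So a sample lands in $\{P_i>C\,\mathbb EP_i\}$ with probability at most $2\delta$. The probability of identifying $i$ is therefore at most $2n_\star\delta+C^{n_\star}/k$. Taking $\delta=1/(8n_\star)$ and $k\to\infty$ gives a contradiction. ∎

**Proof of Proposition 4.7.** Necessity follows as in Proposition 2.4.

For (i) we use the device of [22]. Run the offline learner on all $K^n$ labelings of the first $n$ contexts, where $n$ is its sample complexity at accuracy $\epsilon$. Let $\bar\mu$ be the average law of the remaining rounds. Labeling these contexts at random according to $\bar\mu$ would produce an i.i.d. sample from $\bar\mu$. So the best of the $K^n$ policies is $\epsilon$-optimal in expectation. Hedge over them has regret at most $n+\epsilon T+O(\sqrt{Tn\log K})$.

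For (ii), inequality (5) gives one $T_0$ at which every member of $\mathfrak M$, if known, has a leader with regret at most $\epsilon T_0$. Take a finite $(\epsilon/T_0)$-net of $\mathfrak M$. By coupling the data in each block of $T_0$ rounds, the restarted leader of the nearest net point has regret $O(\epsilon T+T_0)$. Run Hedge over these finitely many leaders. ∎

## C Appendix for Section 5: Extension to bandit feedback

**Proof of Theorem 5.1.** Run Algorithm 1 for $T=JB$ rounds. We may take the policies of $\mathcal A$ to be deterministic functions of its history. The leaders of Appendix B.4 have this form. In the non-adaptive case, one can also average any leader over its internal randomness.

*Competing with the experts.* Let $b_1,\dots,b_{K'}$ be the spanner of $U_{z_t}$. Write the advice of expert $e$ as $\sum_ic_i(e)b_i$ with $|c_i(e)|\le1$. If the leader explores with $b_i$, she computes her utility $y$ from the follower's action and assigns expert $e$ the estimate $K'c_i(e)y/\gamma$. Otherwise all estimates are zero.

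The estimates are conditionally unbiased and at most $K/\gamma$ in absolute value. Apply the Hedge guarantee to them, together with Azuma's inequality and a union bound over the $K^J$ experts. The expected regret to the best expert in hindsight is at most
$$\gamma T+O\Big(\frac K\gamma\sqrt{TJ\log K}\Big).$$
For $\gamma=\epsilon$ and a suitable $B=O(K^2\epsilon^{-4}\log K)$, this is at most $2\epsilon T$.

*One expert is good.* Consider the expert $e=(f_{t_1},\dots,f_{t_J})$. Its policy $\pi_j$ is determined before block $j$ starts. Let $\bar\mu_j$ be the average law in that block. The expert earns
$$B\,\mathbb E\sum_j\langle\pi_j,\bar\mu_j\rangle=B\,\mathbb E\sum_j\langle\pi_j,\mu_{t_j}\rangle .$$

The index $t_j$ is independent of block $j$, so it could have been drawn before the block. The selected rounds therefore form a legal $J$-round game against $\mathcal A$, whose adversary simulates all the other rounds. This adversary is non-adaptive if the original one is. So the expert earns at least
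$$B\Big(\mathbb EV\Big(\sum_j\mu_{t_j}\Big)-R_{\mathcal A}(J)\Big),$$
where $R_{\mathcal A}(J)$ is the worst-case regret of $\mathcal A$.

*Non-adaptive adversaries.* Jensen's inequality gives $\mathbb EV(\sum_j\mu_{t_j})\ge V(\sum_j\bar\mu_j)$. Taking $J=T^*_{\mathrm{full}}(\epsilon)$ proves the stated inequality. The argument never uses knowledge of the constraint, so all the non-adaptive results carry over.

*Adaptive adversaries.* Take $\mathcal A$ and $J=\lceil n_\star/\epsilon^2\rceil$ from Appendix B.6. The laws $\bar\mu_j$ and $\mu_{t_j}$ have the same conditional mean given everything before block $j$. Apply Lemma 4.3 with $r=0$ to each of the two sequences:
$$\mathbb E\Big\|\sum_j(\bar\mu_j-\mu_{t_j})\Big\|\le2\Gamma(\epsilon J+n_\star).$$
By Theorem 4.2(a) and (4),
$$\mathbb EV\Big(\sum_j\bar\mu_j\Big)\le\mathbb EV\Big(\sum_j\mu_{t_j}\Big)+O(K\epsilon J).$$
The total regret is therefore $O(K\Lambda L\epsilon T)$ at $T=JB$. Choosing $\epsilon$ as in Appendix B.6 completes the proof. ∎
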